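\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\suol}{\mathrm{SUOL}}
\newcommand{\smv}{\mathrm{SMV}}
\newcommand{\smr}{\mathrm{SMR}}
\newcommand{\all}{\mathrm{ALL}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\run}{\mathrm{Run}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Nbb}{\mathbb{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\1}{\mathbf{1}}

\title{Universal Online Learning with Non-Metric Bounded Loss:\\ When Is It Equivalent to Binary Classification?}
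\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which input processes allow an online learner to reach vanishing average loss for every measurable target function. Blanchard and Cosson proved that the answer is the same for all nontrivial bounded separable near-metric losses as for binary classification, and Blanchard then identified this class of processes and gave an optimistically universal rule. We remove all metric assumptions and determine exactly when the invariance holds. Every bounded separable loss reduces to binary classification. It has the same learnable processes if and only if a label cannot be predicted from independent copies of itself with uniformly vanishing risk. We also describe how invariance fails. For upper semicontinuous losses on $\sigma$-compact label spaces, exactly three classes of processes occur, one of which is defined by a new condition on records, and an optimistically universal rule always exists. On every other Polish label space, infinitely many classes occur, and some losses have no optimistically universal rule, even on a countable instance space.
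\end{abstract}

\section{Introduction}

\paragraph{Problem setup.}
A stochastic process $\Xbb=(X_t)_{t\geq1}$ takes values in an infinite separable metric space $\Xcal$. At time $t$ the learner sees $X_t$ and makes a prediction $\hat Z_t\in\Zcal$. It then sees the label $Y_t=f^*(X_t)\in\Ycal$ and pays $\ell(\hat Z_t,Y_t)$. A rule is \emph{universally consistent} under $\Xbb$ if its average loss tends to $0$ almost surely for every measurable target $f^*$. Let $\suol_\ell$ be the class of processes under which some rule is universally consistent, and let $\suol_{01}$ be this class for binary classification. A single rule that is universally consistent under every process of $\suol_\ell$ is called \emph{optimistically universal}. We ask how $\suol_\ell$, and the existence of such a rule, depend on $\ell$.

\paragraph{Prior work and motivations.}
The framework is due to \citet{hanneke2021}. He worked with bounded separable \emph{near-metrics}: $\Zcal=\Ycal$, and the loss is symmetric, vanishes exactly on the diagonal, and satisfies the triangle inequality up to a constant factor. \citet{bc2022} answered one of his open problems by proving that $\suol_\ell=\suol_{01}$ for every nonzero loss of this kind. They also proved that the existence of an optimistically universal rule does not depend on which of these losses is used. \citet{blanchard2022} showed that such a rule exists, and that the common class is the class $\smv$ of processes with sublinear measurable visits. Other work treats unbounded near-metrics \citep{bch2022}, dependent or adversarial responses for metric losses and their powers \citep{hanneke2022,bj2023}, and restricted concept classes under the $0$--$1$ loss \citep{hw2024,hw2026}.

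Many losses are not near-metrics. A learner may output a list of labels, a label may be a set of acceptable answers \citep{rst2024}, or a prediction may only have to cover a demand. The closest earlier treatment that we know is the extension in \citet{hanneke2021} to losses that are dominated by a near-metric and satisfy $\sup_{y,y'}\inf_z\max\{\ell(z,y),\ell(z,y')\}>0$. The last condition embeds binary classification in the problem. It already fails for lists of two labels.

\paragraph{Contributions.}
We keep only boundedness and separability. Throughout the paper, a \emph{loss} is a jointly measurable map $\ell:\Zcal\times\Ycal\to[0,1]$, on nonempty measurable spaces, for which some sequence $(z^i)_{i\in\Nbb}$ in $\Zcal$ satisfies
\begin{equation}\label{eq:sep}
\inf_{i}\ell(z^i,y)=0\qquad\text{for all }y\in\Ycal.
\end{equation}
Our criterion involves no inputs. For $m\geq0$, let
\begin{equation}\label{eq:vm}
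v_m(\ell)=\inf_A\,\sup_\nu\ \Ebb\,\ell\big(A(Y_1,\dots,Y_m),Y_{m+1}\big),\qquad v_\infty(\ell)=\lim_{m\to\infty}v_m(\ell).
\end{equation}
Here $A$ ranges over randomized estimators, $\nu$ ranges over probability measures on $\Ycal$, and the $Y_i$ are i.i.d.\ with law $\nu$. The main result is the following.

\begin{theorem}\label{thm:main}
For every loss $\ell$ we have $\suol_{01}\subset\suol_\ell$, and one deterministic rule is universally consistent for $\ell$ under all processes of $\suol_{01}$. Moreover,
\[
\suol_\ell=\suol_{01}\quad\Longleftrightarrow\quad v_\infty(\ell)>0.
\]
\end{theorem}

Nonzero near-metrics have $v_\infty>0$. Theorem~\ref{thm:main} therefore contains the invariance theorem of \citet{bc2022}, and replaces its metric hypotheses by a necessary and sufficient condition.

To describe the remaining losses, regard $\ell$ as a zero-sum game. Its upper value is $v_0(\ell)$, and its lower value is $\underline v(\ell)=\sup_\nu\inf_z\int\ell(z,y)\,d\nu(y)$. Let $\all$ be the class of all processes. We introduce the class $\smr$ of processes with \emph{sublinear measurable records}: for each measurable $g:\Xcal\to\Nbb$, almost surely, $g(X_t)$ exceeds all its previous values at only $o(T)$ times $t\leq T$. We will see that $\smv\subsetneq\smr\subsetneq\all$.

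\begin{theorem}\label{thm:trichotomy}
If $v_0(\ell)=0$ then $\suol_\ell=\all$, and otherwise $\smv\subset\suol_\ell\subset\smr$. Suppose in addition that $\Ycal$ is a $\sigma$-compact metric space and that $\ell(z,\cdot)$ is upper semicontinuous for every $z$. Then
\[
\suol_\ell=\begin{cases}
\smv&\text{if }\underline v(\ell)>0,\\
\smr&\text{if }\underline v(\ell)=0<v_0(\ell),\\
\all&\text{if }v_0(\ell)=0,
\end{cases}
\]
and an optimistically universal rule exists.
\end{theorem}

This covers all losses with countably many labels and all continuous losses with labels in $\Rbb^d$. Without $\sigma$-compactness, both conclusions fail.

\begin{theorem}\label{thm:hierarchy}
There are $\{0,1\}$-valued losses $\ell_1,\ell_2,\dots$, with countable prediction spaces and Polish label spaces, continuous in the label, such that on every infinite separable metric space $\Xcal$,
\[
\smr=\suol_{\ell_1}\supsetneq\suol_{\ell_2}\supsetneq\suol_{\ell_3}\supsetneq\cdots\supsetneq\smv.
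\]
For $k\geq2$, no rule, deterministic or randomized, is optimistically universal for $\ell_k$.
\end{theorem}

Optimistic universality was known to fail in other protocols, such as inductive learning \citep{hanneke2021} and contextual bandits with adversarial rewards \citep{bhj2023}. Here it fails online, with full feedback and no noise. The last two theorems give an exact boundary in terms of the label space.

\begin{corollary}\label{cor:polish}
Fix a Polish space $\Ycal$, and consider the losses with label space $\Ycal$ that are upper semicontinuous in the label. The following are equivalent: (i) $\Ycal$ is $\sigma$-compact; (ii) these losses yield finitely many classes $\suol_\ell$; (iii) each of them admits an optimistically universal rule.
\end{corollary}

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} gives the definitions and recalls the result on classification that we use. Theorems~\ref{thm:main}, \ref{thm:trichotomy} and~\ref{thm:hierarchy} are proved in Sections~\ref{sec:main}, \ref{sec:trichotomy} and~\ref{sec:hierarchy}. The appendices contain two auxiliary proofs and the proof of Corollary~\ref{cor:polish}. They also show that dropping only the triangle inequality from the definition of a near-metric already produces the behavior of Theorem~\ref{thm:hierarchy}.

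\paragraph{Notations.}
We write $\Nbb=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $H_n=\sum_{t=1}^n1/t$. The prefixes of a sequence $z$ are $z_{<r}=(z_1,\dots,z_{r-1})$ and $z_{\leq r}$. Topological spaces carry their Borel $\sigma$-algebras. We omit $\ell$ from $v_m(\ell)$ and $\underline v(\ell)$ when it is clear.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Formal setup}

\paragraph{Rules and estimators.}
A learning rule predicts $\hat Z_t=f_t(\Xbb_{<t},Y_{<t},X_t,R)$, where the maps $f_t$ are measurable and the seed $R$ is a random element independent of $\Xbb$. It is deterministic if it ignores $R$. Its average loss is $\Lcal_T=\frac1T\sum_{t\leq T}\ell(\hat Z_t,Y_t)$. In the same way, an \emph{estimator} with $m$ samples is a measurable function of $m$ labels and an independent seed, with values in $\Zcal$. Seeds may take values in any probability space.

\paragraph{Values of a loss.}
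An estimator may discard samples, so $v_m$ is nonincreasing. Its output is independent of $Y_{m+1}$, so
\[
\underline v\leq v_\infty\leq v_0.
\]
For a near-metric with triangle constant $c_\ell$, the uniform law on two distinct labels $y,y'$ gives $\underline v\geq\ell(y,y')/(2c_\ell)>0$. For prediction by lists of $s$ labels from a countable set with more than $s$ elements, where $\ell(z,y)=\1(y\notin z)$, the uniform law on $s+1$ labels gives $\underline v\geq1/(s+1)$.

The condition $v_\infty=0$ is an expected-risk form of learnability in the problem of estimating the maximum of \citet{bendavid2019}. A different condition without inputs, finite-time mean estimation, governs the dichotomy of \citet{bj2023} for adversarial responses.

\subsection{Visits and records}

For a measurable map $g:\Xcal\to\Nbb$, let $\tau_i=\inf\{t:g(X_t)=i\}$. The level $i$ is \emph{visited} if $\tau_i<\infty$. It is a \emph{record} if, in addition, $g(X_t)<i$ for all $t<\tau_i$.

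\medskip\noindent\textbf{Condition SMV} \citep{hanneke2021}. \emph{For every measurable $g$, the number of levels $i$ with $\tau_i\leq T$ is $o(T)$ almost surely.}

\medskip\noindent\textbf{Condition SMR.} \emph{For every measurable $g$, the number of records $i$ with $\tau_i\leq T$ is $o(T)$ almost surely.}

\medskip
Clearly $\smv\subset\smr$. For a deterministic sequence the conditions agree, since the visited levels can be renumbered in order of first visit. In particular, a deterministic sequence of distinct points is not in $\smr$. The conditions differ for random sequences because $g$ is fixed before $\Xbb$ is drawn. We use the following result as a black box.

\begin{theorem}[\citealp{blanchard2022}]\label{thm:blanchard}
We have $\suol_{01}=\smv$. The deterministic rule 2C1NN is universally consistent under every process of $\smv$ for classification with labels in $\Nbb$ and the $0$--$1$ loss.
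\end{theorem}

Allowing randomized rules does not change $\suol_{01}$; this also follows from Proposition~\ref{prop:necessary}(i) below.

\subsection{Block processes}

Let $I_1,I_2,\dots$ be finite sets. Since $\Xcal$ is infinite, we can regard them as disjoint subsets of $\Xcal$. Any choice of labels on $\bigcup_nI_n$, extended by a constant, is a measurable target. A \emph{block process} is the concatenation of independent random sequences $B^1,B^2,\dots$, where $B^n$ has length $n$ and takes values in $I_n$. The next lemma is proved in Appendix~\ref{app:blocks}.

\begin{lemma}\label{lem:blocks}
Let $\Xbb$ be a block process.
\begin{enumerate}
\item[(i)] Suppose that for each $n$ some rule has expected total loss at most $\epsilon_nn$ on $B^n$ for every target $I_n\to\Ycal$, where $\epsilon_n\to0$. Then $\Xbb\in\suol_\ell$.
\item[(ii)] Let $c>0$. If a rule run on $\Xbb$ with a given target has expected total loss at least $cn$ during block $n$ for every $n$, then it is not consistent for that target.
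\end{enumerate}
\end{lemma}

\section{Equivalence with binary classification}\label{sec:main}

\subsection{Reduction of a general loss to classification}

As in \citet{hanneke2021} and \citet{bc2022}, we quantize the labels at every precision. Blanchard and Cosson use the triangle inequality to combine the resulting predictions. We select one precision by counting past errors.

\begin{proposition}\label{prop:reduction}
Given a rule for classification with labels in $\Nbb$, one can construct a rule for $\ell$ that uses no additional randomness and is universally consistent under every process under which the given rule is.
\end{proposition}

\begin{proof}
For $j\geq1$, let $h_j(y)=\min\{i:\ell(z^i,y)<1/j\}$. This map is measurable, and is well defined by \eqref{eq:sep}. Run a copy of the given rule on the labels $h_j(Y_t)$. Let $i_t^j$ be its prediction, let $e_t^j=\1(i_t^j\neq h_j(Y_t))$, and let $C_t^j=\sum_{s\leq t}e_s^j$. At time $t$, set
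\[
j_t=\max\{j\geq1:\ j^2(1+C_{t-1}^j)\leq t\},
\]
and predict $z^i$ with $i=i_t^{j_t}$. The set above contains $1$ and is bounded by $\sqrt t$. The loss at time $t$ is at most $1/j_t+e_t^{j_t}$.

Suppose that the given rule is universally consistent under $\Xbb$. Almost surely, $C_T^j=o(T)$ for all $j$, and hence $j_t\to\infty$. Fix $j$ and consider the times $t\leq T$ with $j_t=j$ and $e_t^j=1$. If $t$ is the last of them, their number is at most $C_t^j=1+C_{t-1}^j\leq T/j^2$. Therefore
\[
\Lcal_T\leq\frac1T\sum_{t\leq T}\frac1{j_t}+\sum_{j\geq1}\min\Big\{\frac{C_T^j}T,\frac1{j^2}\Big\}.
\]
The first term tends to $0$, and so does the second by dominated convergence.
\end{proof}

\subsection{Necessary conditions}

\citet{hanneke2021} proved the necessity of $\smv$ by labeling the cells of a partition at random with two labels. For a general loss there may be no fixed hard law on the labels. We therefore split the levels into finite windows and choose the labels of each window in response to the rule.

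\begin{lemma}\label{lem:window}
Fix a measurable $g:\Xcal\to\Nbb$, and let $J$ be either the set of visited levels or the set of records. Suppose that, with positive probability, $|\{i\in J:\tau_i\leq T\}|$ is not $o(T)$. Then there is $\epsilon>0$ with the following property. For every $a\in\Nbb$ there are an integer $b>a$ and a random time $\sigma>a$, possibly infinite and measurable with respect to $\Xbb$, such that $\max_{t\leq\sigma}g(X_t)<b$ when $\sigma<\infty$, and
\[
\sum_{a\leq i<b}\Ebb W_i\geq\epsilon^2,\qquad\text{where }W_i=\frac{\1(i\in J,\ \tau_i\leq\sigma<\infty)}{\sigma}.
\]
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that $\limsup_T|\{i\in J:\tau_i\leq T\}|/T>\epsilon$ with probability at least $2\epsilon$. On this event there is a first time $\sigma'>a$ with $|\{i\in J:i\geq a,\ \tau_i\leq\sigma'\}|\geq\epsilon\sigma'$. Put $\sigma'=\infty$ when no such time exists. For $b$ large, the event $\{\sigma'<\infty,\ \max_{t\leq\sigma'}g(X_t)<b\}$ has probability at least $\epsilon$. Let $\sigma=\sigma'$ on this event and $\sigma=\infty$ elsewhere. Then $\sum_{a\leq i<b}W_i\geq\epsilon$ whenever $\sigma<\infty$.
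\end{proof}

\begin{proposition}\label{prop:necessary}
(i) If $v_\infty>0$, then $\suol_\ell\subset\smv$. (ii) If $v_0>0$, then $\suol_\ell\subset\smr$.
\end{proposition}

\begin{proof}
Let $g$ witness that $\Xbb$ fails the condition in question, and fix any rule. In case (i), let $J$ be the set of visited levels and $c=v_\infty/2$. In case (ii), let $J$ be the set of records and $c=v_0/2$. We construct a target $f^*(x)=y_{g(x)}$. Suppose that $y_0,\dots,y_{a-1}$ have been chosen, and take $b,\sigma,W_i$ from Lemma~\ref{lem:window}. When $\sigma<\infty$, the run up to time $\sigma$ involves only the labels $y_0,\dots,y_{b-1}$. We claim that $y_a,\dots,y_{b-1}$ can be chosen so that
\begin{equation}\label{eq:window}
\sum_{a\leq i<b}\Ebb\big[W_i\,\ell(\hat Z_{\tau_i},y_i)\big]\geq c\sum_{a\leq i<b}\Ebb W_i.
\end{equation}

In case (i), define an estimator with $b-a$ samples $y_a,\dots,y_{b-1}$. Its seed is a triple $(i,\Xbb,R)$ with $a\leq i<b$, drawn from the probability measure proportional to $W_i\,d\Pbb$. It runs the rule on $\Xbb$ with seed $R$ and labels $y_{g(X_t)}$, and outputs $\hat Z_{\tau_i}$. Since $v_{b-a}>c$, its risk is at least $c$ under some law $\nu$. Level $i$ is not visited before time $\tau_i$, so the output does not depend on the sample $y_i$. The risk is thus unchanged if $y_i$ replaces the independent test label. This says that \eqref{eq:window} holds on average over i.i.d.\ labels $y_a,\dots,y_{b-1}$ with law $\nu$. Hence it holds for some choice of them.

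In case (ii), choose $y_a,\dots,y_{b-1}$ in this order. When $W_i>0$, level $i$ is a record, so $\hat Z_{\tau_i}$ involves only the labels $y_0,\dots,y_{i-1}$, which are already fixed. If $\Ebb W_i>0$, then $\hat Z_{\tau_i}$ under the probability measure proportional to $W_i\,d\Pbb$ is an estimator with no samples. Since $v_0>c$, some $y_i$ satisfies $\Ebb[W_i\ell(\hat Z_{\tau_i},y_i)]\geq c\,\Ebb W_i$. If $\Ebb W_i=0$, any $y_i$ does. This proves the claim.

Start from $a=0$ and repeat the construction with $b$ in place of $a$. We obtain a measurable target, integers $a_j\to\infty$ and random times $\sigma_j>a_j$. The finite times $\tau_i$ are distinct, so \eqref{eq:window} gives
\[
\Ebb\big[\Lcal_{\sigma_j}\1(\sigma_j<\infty)\big]\geq c\epsilon^2\qquad\text{for all }j.
\]
If $\Lcal_T\to0$ almost surely, the left side would tend to $0$ by bounded convergence. Hence the rule is not universally consistent under $\Xbb$.
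\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:blanchard} and Proposition~\ref{prop:reduction} give a deterministic rule for $\ell$ that is universally consistent on $\suol_{01}=\smv$. If $v_\infty>0$, Proposition~\ref{prop:necessary}(i) gives $\suol_\ell=\suol_{01}$.

Suppose that $v_\infty=0$. Consider the block process in which $|I_n|=n^4$ and $B^n$ is i.i.d.\ uniform on $I_n$. Block $n$ contains a repetition with probability at most $n^{-2}$, so almost surely there are finitely many repetitions in all. Taking $g$ injective on $\bigcup_nI_n$ shows that $\Xbb\notin\smv$. For any target, the labels within a block are i.i.d. At step $t$ of a block, apply to its previous labels an estimator with worst-case risk at most $v_{t-1}+1/t$. The expected total loss on block $n$ is at most $\sum_{t\leq n}v_{t-1}+H_n=o(n)$. By Lemma~\ref{lem:blocks}(i), $\Xbb\in\suol_\ell$.
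\end{proof}

\section{Three classes for $\sigma$-compact label spaces}\label{sec:trichotomy}

The model case for $\smr$ is the loss $\ell_1(z,y)=\1(z<y)$ on $\Nbb$. This is the classical game of naming the larger number, whose role as an obstruction to the minimax theorem was studied by \citet{hlm2021}. It has $\underline v=0$ and $v_0=1$. Predicting the largest label seen so far causes errors only at records. We extend this rule by means of a standard minimax argument on compact sets.

\begin{lemma}\label{lem:minimax}
Suppose that $\Ycal$ is a metric space, each $\ell(z,\cdot)$ is upper semicontinuous, and $\underline v=0$. For every nonempty compact $K\subset\Ycal$ and $\epsilon>0$, there is a finitely supported probability measure $\mu$ on $\Zcal$ such that $\int\ell(z,y)\,d\mu(z)\leq\epsilon$ for all $y\in K$.
\end{lemma}

\begin{proof}
The probability measures $\nu$ on $K$ form a compact space in the weak topology. The sets $\{\nu:\int\ell(z,y)\,d\nu(y)<\epsilon\}$, for $z\in\Zcal$, are open by upper semicontinuity. They cover the space because $\underline v=0$. Let $z_1,\dots,z_p$ index a finite subcover. The vectors $(\int\ell(z_i,y)\,d\nu(y))_{i\leq p}$ form a convex set disjoint from $[\epsilon,\infty)^p$. Separate the two sets by a nonzero linear form whose values on the first are at most its values on the second. Being bounded below on $[\epsilon,\infty)^p$, the form has nonnegative coefficients $\mu_i$, which we normalize to have sum $1$. Taking Dirac measures for $\nu$ gives $\sum_i\mu_i\ell(z_i,y)\leq\epsilon$ on $K$.
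\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
Suppose that $v_0=0$. At time $t$, draw a prediction independently from a law whose expected loss is at most $1/t$ against every label. Given $\Xbb$, the losses are independent and bounded, and their means tend to $0$. By the strong law of large numbers, this rule is universally consistent under every process. If $v_0>0$, Theorem~\ref{thm:main} and Proposition~\ref{prop:necessary}(ii) give $\smv\subset\suol_\ell\subset\smr$. If $\underline v>0$, then $v_\infty>0$, so $\suol_\ell=\smv$ and the rule of Theorem~\ref{thm:main} is optimistically universal.

It remains to find, under the topological assumptions and when $\underline v=0$, one rule that is universally consistent on $\smr$. Write $\Ycal$ as an increasing union of nonempty compact sets $K_0\subset K_1\subset\cdots$, and let $r(y)=\min\{i:y\in K_i\}$. Let $\mu_{i,t}$ be given by Lemma~\ref{lem:minimax} for $K_i$ and $\epsilon=1/t$. At time $t$, use fresh randomness to draw a prediction from $\mu_{i_t,t}$, where $i_t=\max_{s<t}r(Y_s)$ and $i_1=0$. Given $\Xbb$, the losses are independent. The mean loss at time $t$ is at most $1/t$ unless $r(Y_t)>i_t$, in which case $g=r\circ f^*$ has a record at time $t$. If $\Xbb\in\smr$, such times have density zero almost surely, and the strong law gives $\Lcal_T\to0$.
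\end{proof}

\section{An infinite hierarchy without optimistically universal rules}\label{sec:hierarchy}

\subsection{Nested upper bounds}

For $k\geq1$, let $\Zcal_k=\Nbb^k$. Let $\Ycal_k$ be the set of functions $y:\bigcup_{r=0}^{k-1}\Nbb^r\to\Nbb$, with the product topology. Define
\[
\ell_k(z,y)=\1\big(z_r<y(z_{<r})\text{ for some }r\in[k]\big).
\]
The learner must meet $k$ demands, each of which depends on its answers to the earlier ones. The sets of correct predictions generate the usual $k$-fold Fubini power of the cofinite filter. The space $\Ycal_k$ is Polish, $\ell_k(z,\cdot)$ is continuous, and \eqref{eq:sep} holds. For $k=1$ we recover the loss of Section~\ref{sec:trichotomy}. Extending labels by zero on $\Nbb^{k-1}$ and dropping the last coordinate of predictions shows that
\begin{equation}\label{eq:nested}
\suol_{\ell_k}\subset\suol_{\ell_{k-1}}\qquad(k\geq2).
\end{equation}

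Define $z=\env_k(y_1,\dots,y_m)$ recursively by $z_r=\max_{i\leq m}y_i(z_{<r})$, with $\max\emptyset=0$. The \emph{envelope rule} predicts $\env_k$ of the labels seen so far. We analyze it by the leave-one-out argument, as in \citet{hlw1994}.

\begin{lemma}\label{lem:envelope}
If $Y_1,\dots,Y_t\in\Ycal_k$ are exchangeable, then $\Ebb\,\ell_k(\env_k(Y_{<t}),Y_t)\leq k/t$.
\end{lemma}

\begin{proof}
Let $z=\env_k(Y_1,\dots,Y_t)$. Call an index $i$ essential if, for some $r$, it is the unique maximizer of $Y_i(z_{<r})$. There are at most $k$ essential indices, so $t$ is essential with probability at most $k/t$. If it is not, induction on $r$ gives $\env_k(Y_{<t})=z$, and $\ell_k(z,Y_t)=0$.
\end{proof}

Thus $v_\infty(\ell_k)=0$. By Theorems~\ref{thm:main} and~\ref{thm:trichotomy}, $\suol_{\ell_1}=\smr\supsetneq\smv$.

\subsection{A hard sequence of labels}

From now on $k\geq2$. We construct labels of $k$ colors, where a label of color $r$ constrains only $z_r$. A prediction that meets the current demands of the first $k-1$ colors will usually miss the next demand of color $k$. A learner who does not know which color comes next must then make errors.

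Fix $n\geq1$, a prime $q>n$ and an integer $d\geq n$. We view $[n]$ as a set of nonzero elements of $\Fbb_q$. Let $V_1$ be the set of nonzero column vectors in $\Fbb_q^d$, let $V_r$ be a copy of $\GL_d(\Fbb_q)$ for $1<r<k$, and let $V_k$ be the set of nonzero row vectors of length $d$. The elements of $V_r$ are the \emph{tokens of color $r$}, and $V$ is the disjoint union of the $V_r$. For a \emph{key} $w\in V_1\times\dots\times V_{k-1}$, put
\[
\bar w=w_{k-1}\cdots w_1\neq0,\qquad U_t(w)=\{u\in V_k:u\bar w=t\}\quad(t\in[n]).
\]
For a fixed key, the sets $U_t(w)$ are disjoint. Given $c\in[k]^n$, a \emph{$c$-configuration} consists of a key $w$ and linearly independent vectors $u_t\in U_t(w)$, one for each $t$ with $c_t=k$. Its \emph{token sequence} is
\[
\theta_t=w_{c_t}\ \text{ if }c_t<k,\qquad\theta_t=u_t\ \text{ if }c_t=k.
\]
The \emph{reference law} is the law of $(\theta_1,\dots,\theta_n)$ when $c$ is uniform and the configuration is uniform given $c$.

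Given $w$ and $j$ earlier vectors $u_s$, the number of choices for the next one is $q^{d-1}$ if $j=0$, and $q^{d-1}-q^{j-1}>0$ otherwise. A uniform $c$-configuration can therefore be generated by drawing $w$ uniformly, and then drawing each $u_t$ in turn uniformly among the admissible vectors. Consequently, under the reference law,
\begin{equation}\label{eq:fresh}
c_t\text{ is uniform on }[k]\text{ and independent of }(w,\theta_{<t}).
\end{equation}

The labels must be built with care, because the learner sees each of them in full and may use any measurable function of them. We use Baire category, which \citet{hart2019} also used against Borel learners in a different problem.

\begin{lemma}\label{lem:generic}
For $t\in[n]$, let $A_t$ be an estimator for $\ell_k$ with $t-1$ samples. There are labels $(\lambda_\theta)_{\theta\in V}$ in $\Ycal_k$ such that, if $(\theta_1,\dots,\theta_n)$ has the reference law and is independent of the seeds, then
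\[
\Ebb\,\ell_k\big(A_t(\lambda_{\theta_1},\dots,\lambda_{\theta_{t-1}}),\lambda_{\theta_t}\big)\geq\frac1{2k}\qquad\text{for all }t\in[n].
\]
\end{lemma}

\begin{proof}
An \emph{entry} of a token $\theta$ of color $r$ is a pair $(\theta,\alpha)$ with $\alpha\in\Nbb^{r-1}$. Let $\Lambda$ be the Polish space of maps from the set of all entries to $\Nbb$. For $\lambda\in\Lambda$ and $\theta\in V_r$, let $\lambda_\theta$ equal $\lambda(\theta,\cdot)$ on $\Nbb^{r-1}$ and zero elsewhere. Then
\[
\ell_k(z,\lambda_\theta)=\1\big(z_r<\lambda(\theta,z_{<r})\big).
\]
We will repeatedly extend a finite partial map $p$ from entries to $\Nbb$, initially empty. Let $[p]\subset\Lambda$ be the nonempty open set of its total extensions.

\medskip\noindent\emph{Step 1: bounding a prediction.}
For a history $h=(\theta_1,\dots,\theta_{t-1})$ and $L\in\Nbb$, let
\[
C_{h,L}=\Big\{\lambda\in\Lambda:\ \Pbb\big(A_t(\lambda_{\theta_1},\dots,\lambda_{\theta_{t-1}})\in\{0,\dots,L\}^k\big)\geq\tfrac12\Big\},
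\]
where the probability is over the seed. These Borel sets increase to $\Lambda$ as $L\to\infty$, and depend only on the entries of the tokens in $h$. Work in the factor of $\Lambda$ indexed by those entries. By the Baire category theorem, one of the sets is nonmeager in the projection of $[p]$. It has the Baire property, so it is comeager in a basic open subset of that projection. Preimages of meager sets under the projection are meager. We conclude:
\begin{itemize}
\item[$(*)$] Any $p$ can be extended, using only entries of tokens in $h$, so that $C_{h,L}$ is comeager in $[p]$ for all large $L$.
\end{itemize}
This property persists under further extensions of $p$.

\medskip\noindent\emph{Step 2: the construction.}
For $0\leq r\leq k-1$ and $w_j\in V_j$, define a procedure $\run(w_1,\dots,w_r)$ that extends $p$.

If $r<k-1$, it treats the tokens $w'\in V_{r+1}$ one after another, as follows. Choose $L\in\Nbb$ larger than every coordinate of every $\alpha$ that occurs in the current domain of $p$. Set $p(w',\beta)=L$ for all $\beta\in\{0,\dots,L\}^r$ at which this value is undefined. Then call $\run(w_1,\dots,w_r,w')$.

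If $r=k-1$, so that $w$ is a key, it treats $t=1,\dots,n$ in order, as follows. Apply $(*)$ to each of the finitely many histories of length $t-1$ with tokens in $\{w_1,\dots,w_{k-1}\}\cup\bigcup_{s<t}U_s(w)$. Let $L(w,t)$ be a value of $L$ that works for all of them. Then set $p(u,\beta)=L(w,t)+1$ for all $u\in U_t(w)$ and $\beta\in\{0,\dots,L(w,t)\}^{k-1}$ at which this value is undefined.

Execute $\run()$, which ends after finitely many steps. Choose $\lambda$ in the final set $[p]$ and in all the sets $C_{h,L(w,t)}$ considered along the way. This is possible because they are finitely many and comeager in $[p]$.

\medskip\noindent\emph{Step 3: an invariant.}
Say that $(w_1,\dots,w_r)$ \emph{blocks} $\beta\in\Nbb^r$ if, for some $j\leq r$, the value $p(w_j,\beta_{<j})$ is defined and exceeds $\beta_j$. Blocking persists as $p$ grows. We claim:
\begin{itemize}
\item[$(**)$] When $\run(w_1,\dots,w_r)$ is called, $(w_1,\dots,w_r)$ blocks $\alpha_{\leq r}$ for every defined entry $(\theta,\alpha)$ with $\theta$ of color greater than $r$.
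\end{itemize}
This holds for $r=0$, since $p$ is then empty. Suppose that it holds for a call with $r<k-1$, and consider the turn of $w'\in V_{r+1}$. Any call writes only entries of its arguments and of tokens of higher color than its arguments. Hence no entry of $w'$ has been written between the start of the present call and this turn. Let $(\theta,\alpha)$ be a defined entry with $\theta$ of color greater than $r+1$. If $(w_1,\dots,w_r)$ blocks $\alpha_{\leq r}$, then $(w_1,\dots,w_r,w')$ blocks $\alpha_{\leq r+1}$. Otherwise, $(**)$ shows that $p(w',\alpha_{\leq r})$ is undefined at the start of the turn. It is then set to $L>\alpha_{r+1}$, and $\alpha_{\leq r+1}$ is again blocked. This proves $(**)$.

\medskip\noindent\emph{Step 4: the lower bound.}
Fix a key $w$, a time $t$ and $z\in\{0,\dots,L(w,t)\}^k$. If $w$ blocks $z_{<k}$ at the start of $\run(w)$, then $\ell_k(z,\lambda_{w_j})=1$ for some $j<k$. Otherwise, by $(**)$, the value $p(u,z_{<k})$ is undefined at that moment for all $u\in U_t(w)$. Since the sets $U_s(w)$ are disjoint, it stays undefined until it is set to $L(w,t)+1>z_k$. In this case $\ell_k(z,\lambda_u)=1$ for all $u\in U_t(w)$.

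Now condition on $w$ and $\theta_{<t}$. By the choice of $\lambda$, the prediction of $A_t$ lies in $\{0,\dots,L(w,t)\}^k$ with probability at least $1/2$. For each such prediction, at least one value of $c_t$ forces loss $1$. By \eqref{eq:fresh}, that value has conditional probability $1/k$.
\end{proof}

To keep the inputs from revealing the colors, we will use the randomization of matrix products of \citet{kilian1988}. Let $S=(S_1,\dots,S_{k-1})\in\GL_d(\Fbb_q)^{k-1}$ act on tokens, preserving colors, by
\[
w_1\mapsto S_1w_1,\qquad w_r\mapsto S_rw_rS_{r-1}^{-1}\quad(1<r<k),\qquad u\mapsto uS_{k-1}^{-1}.
\]

\begin{lemma}\label{lem:scramble}
For every $c\in[k]^n$, this defines a transitive action on $c$-configurations. In particular, a uniform $S$ maps any fixed $c$-configuration to a uniform one.
\end{lemma}

\begin{proof}
The action sends $\bar w$ to $S_{k-1}\bar w$. It thus preserves the products $u\bar w$, as well as linear independence. Consider two $c$-configurations $(w,(u_t))$ and $(w',(u_t'))$. We first find $S_{k-1}$ with $S_{k-1}\bar w=\bar w'$ and $u_tS_{k-1}^{-1}=u_t'$. If color $k$ is absent, this only requires mapping one nonzero vector to another. Otherwise some $u_t\bar w$ is nonzero, so the rows $u_t$ can be completed to an invertible matrix $P$ by rows that annihilate $\bar w$. Construct $P'$ in the same way. Then $P\bar w=P'\bar w'$, and $S_{k-1}=(P')^{-1}P$ works. Define $S_{r-1}=(w_r')^{-1}S_rw_r$ for $r=k-1,\dots,2$. Then $w_r$ is mapped to $w_r'$ for $1<r<k$, and $S_{k-1}\bar w=\bar w'$ gives $S_1w_1=w_1'$.
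\end{proof}

\subsection{Failure of optimistic universality}

In the next construction, a rule designed for the process knows the colors. A rule chosen before the process does not.

\begin{proposition}\label{prop:nooptimist}
Let $k\geq2$. For every rule there is a process in $\suol_{\ell_k}$ under which the rule is not universally consistent.
\end{proposition}

\begin{proof}
For block $n$, take a prime $q>n$, $d=n$ and $I_n=[n]\times V$. Given $c\in[k]^n$ and a permutation $\iota$ of $I_n$, define the block $B(c,\iota)$ by
\[
X_t=\iota(\pi(t),\theta_t),\qquad t\in[n].
\]
Here $(\theta_t)$ is the token sequence of a uniform $c$-configuration, and $\pi$ is an independent uniform permutation of $[n]$.

For each color $r$, the subsequence $(X_t)_{t:c_t=r}$ is exchangeable. This is clear for $r<k$. For $r=k$, Lemma~\ref{lem:scramble} shows that the law of $(u_t)$ is invariant under right multiplication by $\GL_d(\Fbb_q)$. It is therefore uniform on linearly independent tuples, and so is exchangeable. Run a separate envelope rule on each color. By Lemma~\ref{lem:envelope}, the expected total loss is at most $k^2H_n$ for every target. By Lemma~\ref{lem:blocks}(i), every block process with blocks of the form $B(c,\iota)$ belongs to $\suol_{\ell_k}$.

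Fix a rule, and suppose that the laws of the first $n-1$ blocks and the target on $I_1,\dots,I_{n-1}$ have been chosen. Define $A_t(y_1,\dots,y_{t-1})$ as follows. Run the rule on those blocks. Continue with an independent uniform sequence of $n$ distinct points of $I_n$, giving the labels $y_1,\dots,y_{t-1}$ to its first $t-1$ points. Output the prediction for its $t$-th point. Let $\lambda$ be given by Lemma~\ref{lem:generic} for these estimators.

Draw $c$ and $\iota$ uniformly and independently, use $B(c,\iota)$ as block $n$, and set $f^*(\iota(a,\theta))=\lambda_\theta$. The tokens have the reference law. The pairs $(\pi(t),\theta_t)$ are distinct, so their images under $\iota$ form a uniform sequence of distinct points, independent of the tokens. The expected total loss on block $n$ is thus at least $n/(2k)$. Fix $c$ and $\iota$ for which this bound holds, and continue by induction. Lemma~\ref{lem:blocks}(ii) concludes the proof.
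\end{proof}

\subsection{Strictness of the hierarchy}

To defeat a rule that knows the process, we let each input carry one token for every coloring, and let the target choose which coloring matters.

Fix $n,q,d$ as above, and call the elements $a\in[n]$ \emph{players}. Let $\Omega$ be the finite set of arrays
\[
\omega=\big(w_1^\gamma,\dots,w_{k-1}^\gamma,(u_a^\gamma)_{a:\gamma_a=k}\big)_{\gamma\in[k]^n},
\]
where $w_1^\gamma$ is any column vector, $w_r^\gamma$ is any $d\times d$ matrix for $1<r<k$, and $u_a^\gamma$ is any row vector. The input of player $a$ is
\[
x_a(\omega)=\big(a,(\theta_a^\gamma)_{\gamma\in[k]^n}\big),\qquad
\theta_a^\gamma=\begin{cases}w_{\gamma_a}^\gamma&\text{if }\gamma_a<k,\\ u_a^\gamma&\text{if }\gamma_a=k.\end{cases}
\]
Let $I_n$ be the set of all these inputs. Let $D\subset\Omega$ be the set of arrays such that, for each $\gamma$, $w^\gamma$ is a key and the vectors $u_a^\gamma$ are linearly independent. For a permutation $\pi$ of $[n]$, let $E_\pi\subset\Omega$ be defined by the equations
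\[
u_a^\gamma\,\bar w^\gamma=\pi(a)\qquad\text{for all $(\gamma,a)$ with }\gamma_a=k.
\]
Their number $m$ does not depend on $d$. To generate the block $B^n$, draw $\pi$ uniformly, draw $\omega$ uniformly from $D\cap E_\pi$, and present $x_a(\omega)$ at time $\pi(a)$. The component $\gamma$ of $\omega$, indexed by times instead of players, is then a $c$-configuration for $c_t=\gamma_{\pi^{-1}(t)}$.

Each equation involves $k$ variables, of which a player holds at most one. We show that functions of $k-1$ inputs cannot detect the equations. Call a function on $\Omega$ \emph{elementary} if it is a finite product of $[-1,1]$-valued functions, each depending on at most $k-1$ of the inputs $x_1,\dots,x_n$. Write $\Pbb_0$ and $\Ebb_0$ for the uniform law on $\Omega$ and its expectation. Appendix~\ref{app:discrepancy} proves the following bound by the discrepancy method of \citet{bns1992}.

\begin{lemma}\label{lem:discrepancy}
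For every elementary $F$ and every $\pi$,
\[
\big|\Ebb_0\big[F\,\1_D\,(q^m\1_{E_\pi}-1)\big]\big|\leq\delta_d:=q^m(kq^{-d})^{2^{-k}}.
\]
\end{lemma}

\begin{lemma}\label{lem:easy}
Fix $k,n,q$. If $d$ is large enough, the envelope rule for $\ell_{k-1}$ has expected total loss at most $kH_n$ on $B^n$ for every target $f^*:I_n\to\Ycal_{k-1}$.
\end{lemma}

\begin{proof}
For $1\leq r\leq k-1$ and $x^1,\dots,x^r\in I_n$, define recursively
\[
\zeta(x^1,\dots,x^r)=f^*(x^r)\big(\zeta(x^1),\zeta(x^1,x^2),\dots,\zeta(x^1,\dots,x^{r-1})\big).
\]
At a step $t\geq2$, the envelope rule predicts $z_r=\zeta(x_{a_1},\dots,x_{a_r})$. Here $a_r$ is the earliest of the previous players $a$ that maximize $\zeta(x_{a_1},\dots,x_{a_{r-1}},x_a)$. The rule errs on the current player $b$ exactly when, for some $r$,
\[
\zeta(x_{a_1},\dots,x_{a_{r-1}},x_b)>\zeta(x_{a_1},\dots,x_{a_r}).
\]
Let $M_\pi(\omega)$ be the number of errors at steps $t\geq2$ when the inputs $x_a(\omega)$ arrive in the order $\pi$. This is defined for all $\omega\in\Omega$. For fixed $\pi$, it is determined by the comparisons between the values of $\zeta$ on tuples of at most $k-1$ players. The number $Q$ of these comparisons depends only on $n$ and $k$.

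Say that a function has \emph{weight at most $K$} if it is a linear combination of elementary functions whose coefficients have absolute values summing to at most $K$. These bounds add under sums and multiply under products. The map $\zeta$ takes at most $k|I_n|^k$ values, and $|I_n|\leq nq^{d^2k^n}$. The rank of a value among them can therefore be written with $s=O(d^2)$ bits, where $s$ does not depend on $f^*$. For two such ranks $i,j$, with bits listed from the most significant,
\[
\1(i>j)=\sum_{h=1}^s i_h(1-j_h)\prod_{h'<h}\frac{1+(-1)^{i_{h'}}(-1)^{j_{h'}}}2.
\]
Each bit depends on at most $k-1$ inputs. So the indicator of a comparison has weight at most $s$, and that of its complement has weight at most $s+1$. Summing over the possible outcomes of the $Q$ comparisons shows that $M_\pi$ has weight at most $n(2s+1)^Q$. Lemma~\ref{lem:discrepancy} now gives
\[
\big|q^m\Ebb_0[M_\pi\1_{D\cap E_\pi}]-\Ebb_0[M_\pi\1_D]\big|\leq n(2s+1)^Q\delta_d,\qquad
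\big|q^m\Pbb_0(D\cap E_\pi)-\Pbb_0(D)\big|\leq\delta_d.
\]
Both bounds tend to $0$ as $d\to\infty$, since $\delta_d$ decays exponentially. The event $D$ is the intersection of at most $k^{n+1}$ independent full-rank conditions. Each has probability at least $\prod_{i\geq1}(1-2^{-i})>1/4$, so $\Pbb_0(D)$ is bounded away from $0$ uniformly in $d$. Hence, for $d$ large enough and for all $f^*$ and $\pi$,
\[
\Ebb_0[M_\pi\mid D\cap E_\pi]\leq\Ebb_0[M_\pi\mid D]+1.
\]
Average over a uniform $\pi$. On the right side $\omega$ is independent of $\pi$, so the input sequence is exchangeable. By Lemma~\ref{lem:envelope}, the right side averages to at most $(k-1)(H_n-1)+1$. Adding $1$ for the first step gives at most $kH_n$.
\end{proof}

\begin{proposition}\label{prop:strict}
For every $k\geq2$, there is a process in $\suol_{\ell_{k-1}}\setminus\suol_{\ell_k}$.
\end{proposition}

\begin{proof}
For each $n$, choose a prime $q>n$ and then $d\geq n$ as in Lemma~\ref{lem:easy}. Let $\Xbb$ be the resulting block process. By Lemma~\ref{lem:blocks}(i), $\Xbb\in\suol_{\ell_{k-1}}$.

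Fix a rule for $\ell_k$, and suppose that the target has been defined on $I_1,\dots,I_{n-1}$. Let $A_t(y_1,\dots,y_{t-1})$ be the prediction of the rule at step $t$ of block $n$, when the earlier steps of that block receive the labels $y_1,\dots,y_{t-1}$. This is an estimator with seed $(R,B^1,\dots,B^n)$. Let $\lambda$ be given by Lemma~\ref{lem:generic}.

Draw $\gamma\in[k]^n$ and $S\in\GL_d(\Fbb_q)^{k-1}$ uniformly, independently of each other and of everything else. Define the target on $I_n$ by
\[
f^*\big(a,(\theta^{\gamma'})_{\gamma'}\big)=\lambda_{S\cdot\theta^\gamma},
\]
where $\theta^\gamma$ is read as a token of color $\gamma_a$. Inputs for which it is not a token never occur and are labeled arbitrarily. Condition on the seed and on the pair $(\pi,\omega)$ that generates $B^n$. The coloring $c_t=\gamma_{\pi^{-1}(t)}$ is uniform. Given $\gamma$ as well, Lemma~\ref{lem:scramble} shows that $S$ maps the component $\gamma$ of $\omega$ to a uniform $c$-configuration. Thus the tokens $S\cdot\theta^\gamma_{\pi^{-1}(t)}$, $t\in[n]$, have the reference law and are independent of the seed.

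By Lemma~\ref{lem:generic}, the expected total loss on block $n$ is at least $n/(2k)$. Fix $\gamma$ and $S$ for which this bound holds, and continue by induction. By Lemma~\ref{lem:blocks}(ii), the rule is not universally consistent under $\Xbb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Theorem~\ref{thm:trichotomy} gives $\suol_{\ell_1}=\smr$. The classes decrease by \eqref{eq:nested}, and they do so strictly by Proposition~\ref{prop:strict}. They all contain $\smv$ by Theorem~\ref{thm:main}, so each contains it strictly. The last assertion is Proposition~\ref{prop:nooptimist}.
\end{proof}

\section{Conclusion}

Among bounded separable losses, binary classification has the smallest class of learnable processes, and the losses that share this class are exactly those with $v_\infty>0$. For upper semicontinuous losses on a Polish label space, $\sigma$-compactness decides both whether the classification is finite and whether optimistically universal rules always exist.

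Some questions remain. When $v_\infty=0<v_0$ and the topological assumptions fail, we have shown that $\smv\subsetneq\suol_\ell\subset\smr$, but we have not described all the classes that occur. Are they linearly ordered by inclusion? Can one of them that lies strictly between $\smv$ and $\smr$ admit an optimistically universal rule?

\appendix

\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Block $n$ ends at time $T_n=n(n+1)/2$. For (i), use the $n$-th rule on block $n$, with a fresh seed and ignoring the earlier blocks. For a fixed target, the total losses $L_n\in[0,n]$ of the blocks are independent, and $\sum_n\mathrm{Var}(L_n)/T_n^2<\infty$. Kolmogorov's strong law gives $T_n^{-1}\sum_{j\leq n}(L_j-\Ebb L_j)\to0$ almost surely. Since $\sum_{j\leq n}\epsilon_jj=o(T_n)$, we get $\Lcal_{T_n}\to0$. As $T_{n+1}/T_n\to1$, this implies $\Lcal_T\to0$.

For (ii), we have $\Ebb\Lcal_{T_n}\geq c$ for all $n$. Consistency would imply $\Ebb\Lcal_T\to0$ by bounded convergence. \qed

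\section{Proof of Lemma~\ref{lem:discrepancy}}\label{app:discrepancy}

Let $\chi$ be a nontrivial additive character of $\Fbb_q$. By orthogonality,
\[
q^m\1_{E_\pi}-1=\sum_{\xi\in\Fbb_q^m\setminus\{0\}}\ \prod_{(\gamma,a):\gamma_a=k}\chi\big(\xi_{\gamma,a}(u_a^\gamma\bar w^\gamma-\pi(a))\big).
\]
It suffices to show that each summand, multiplied by $F\1_D$, has expectation of modulus at most $(kq^{-d})^{2^{-k}}$. Fix $\xi$ and a pair $(\gamma,a)$ with $\xi_{\gamma,a}\neq0$. Condition on all components of $\omega$ except the $k$ independent uniform variables
\[
(b_1,\dots,b_k)=(w_1^\gamma,\dots,w_{k-1}^\gamma,u_a^\gamma).
\]
Every input contains at most one of them, so each factor of $F$ omits at least one. The indicator $\1_D$ is a product of functions of one variable each, and each omits a variable because $k\geq2$. The characters indexed by pairs other than $(\gamma,a)$ omit $b_k$. After grouping the factors, the conditional expectation has the form
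\[
\Ebb\Big[\chi(\Phi(b_1,\dots,b_k))\prod_{i=1}^kF_i\Big],\qquad\Phi(b_1,\dots,b_k)=\xi_{\gamma,a}\,b_k\cdots b_1,
\]
where $|F_i|\leq1$ and $F_i$ does not depend on $b_i$.

Apply the Cauchy--Schwarz inequality once for each variable. The $i$-th application replaces $b_i$ by two independent copies $b_i^0,b_i^1$ and removes all copies of $F_i$, since they do not depend on $b_i$. After $k$ applications,
\[
\Big|\Ebb\Big[\chi(\Phi)\prod_iF_i\Big]\Big|^{2^k}
\leq\Ebb\,\chi\Big(\sum_{\eta\in\{0,1\}^k}(-1)^{\eta_1+\dots+\eta_k}\Phi(b_1^{\eta_1},\dots,b_k^{\eta_k})\Big).
\]
By multilinearity, the sum equals $\Phi(b_1^0-b_1^1,\dots,b_k^0-b_k^1)$. The differences are independent and uniform, so the right side is $\Ebb\chi(\Phi)$. Averaging over $b_k$ shows that this equals $\Pbb(b_{k-1}\cdots b_1=0)$. The vector $b_1$ vanishes with probability $q^{-d}$, and a uniform matrix annihilates a given nonzero vector with probability $q^{-d}$. The probability is thus at most $(k-1)q^{-d}$, as required. \qed

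\section{Proof of Corollary~\ref{cor:polish}}

Theorem~\ref{thm:trichotomy} shows that (i) implies (ii) and (iii). Suppose that $\Ycal$ is not $\sigma$-compact. Hurewicz's theorem \citep[Theorem~7.10]{kechris1995} states that such a Polish space has a closed subset $C$ homeomorphic to $\Nbb^\Nbb$. For $k\geq2$, the space $\Ycal_k$ is also homeomorphic to $\Nbb^\Nbb$, so we identify it with $C$. Let $\phi:\Ycal\to\Ycal_k$ be the identity on $C$ and map every other point to the zero function. Put $\ell_k'(z,y)=\ell_k(z,\phi(y))$.

This loss satisfies \eqref{eq:sep}. The function $\ell_k'(z,\cdot)$ is the indicator of a closed subset of $C$, so it is upper semicontinuous on $\Ycal$. A rule for $\ell_k'$ restricts to a rule for $\ell_k$. A rule for $\ell_k$ gives one for $\ell_k'$ by applying $\phi$ to the labels. Both transformations preserve universal consistency under each process and do not depend on the process. Hence $\suol_{\ell_k'}=\suol_{\ell_k}$, and $\ell_k'$ has an optimistically universal rule if and only if $\ell_k$ does. By Theorem~\ref{thm:hierarchy}, both (ii) and (iii) fail. \qed

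\section{Symmetric losses that vanish only on the diagonal}

The hierarchy and the failure of optimistic universality also occur for losses that satisfy all the near-metric axioms except the relaxed triangle inequality. Use the disjoint union of $\Ycal_k$ and $\Zcal_k\times\{1,2,\dots\}$ as both label space and prediction space. Let $\tilde\ell_k$ be symmetric and zero on the diagonal, and define it on distinct points by
\[
\tilde\ell_k(y,y')=1,\qquad
\tilde\ell_k((z,j),y)=\max\Big\{\ell_k(z,y),\frac1j\Big\},\qquad
\tilde\ell_k((z,j),(z',j'))=\frac1{\max\{j,j'\}}.
\]
It is positive off the diagonal, and the countably many points $(z,j)$ witness \eqref{eq:sep}.

Given a rule for $\ell_k$, feed it the zero function in place of each label outside $\Ycal_k$, and replace its prediction $z$ at time $t$ by $(z,t)$. The loss increases by at most $1/t$. Conversely, given a rule for $\tilde\ell_k$, run it on labels in $\Ycal_k$. Replace a prediction $(z,j)$ by $z$, and a prediction $y\in\Ycal_k$ by $\env_k(y)$. The loss does not increase. Neither transformation depends on the process. Therefore $\suol_{\tilde\ell_k}=\suol_{\ell_k}$ for all $k$, and $\tilde\ell_k$ has no optimistically universal rule when $k\geq2$.

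\end{document}
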